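\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lead}[1]{\medskip\noindent\textbf{#1}}

\title{A Collapse Dichotomy for Gradient Influence in Causal Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal Transformers tend to shift influence toward the first token as they get deeper. Herasimchyk et al.\ proved that attention rollout collapses onto that token exactly when the residual mixing coefficients satisfy $\sum_t\lambda_t=\infty$. Rollout, however, ignores the value matrices and the derivative of attention. We prove collapse dichotomies for the input--output Jacobian of the nonlinear network itself. Under the original assumptions, the same threshold decides whether sensitivity to later tokens vanishes. Normalized gradient influence has a different threshold. For values with mean $\mu_tI$, $0\le\mu_t\le1$, and isotropic fluctuations, it collapses almost surely if and only if $\sum_t\lambda_t(\mu_t+\lambda_t)=\infty$. At a centered initialization the criterion is therefore $\sum_t\lambda_t^2=\infty$. This holds at every width $d\ge3$ and fails for $d\le2$. With ALiBi or no positional encoding, we determine the exact exponential rate for every schedule. Some hypothesis on the values is necessary: bounded values can produce any limiting influence profile while rollout collapses.
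\end{abstract}

\section{Introduction}

Language models do not use all positions of their context equally~\cite{liu}. A common architectural explanation is that causal attention moves influence toward the start of the sequence at every layer. Wu et al.~\cite{wu} made this precise for attention rollout, the product of the attention matrices. Herasimchyk, Labryga, Prusina and Laue~\cite{hlpl} added residual connections with layerwise attention weights $\lambda_t$. Their main theorem says that rollout collapses onto the first token if $\sum_t\lambda_t=\infty$ and does not collapse otherwise.

The quantity that rollout is meant to predict is the normalized gradient of the output with respect to each input token. In~\cite{hlpl} the two are connected by experiments. The gradient contains value matrices, which can cancel across paths, and derivatives of the attention weights. It can also tend to zero at every position, so upper bounds alone do not determine its normalized profile.

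We extend the dichotomy to the gradient. The attention weights are differentiated, the width is finite, and the schedule is arbitrary.

\medskip\noindent We prove four results:
\begin{itemize}
\item \textbf{The dichotomy for the full Jacobian.} Under the assumptions of~\cite{hlpl}, sensitivity to later tokens vanishes when $\sum_t\lambda_t=\infty$, with the exponents known for rollout, and generically survives otherwise (Theorem~\ref{thm:abs}).
\item \textbf{The threshold for normalized influence.} For isotropic values with mean $\mu_tI$, collapse is equivalent to $\sum_t\lambda_t(\mu_t+\lambda_t)=\infty$ (Theorem~\ref{thm:main}, our main result). The rollout threshold is the case $\mu_t\equiv1$. For centered values and $\lambda_t=1/(t+1)$, rollout collapses and gradient influence does not.
\item \textbf{The exact rate.} With ALiBi or no positional encoding, the logarithm of the worst-row distance to collapse is asymptotic to an explicit series (Theorem~\ref{thm:rate}).
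\item \textbf{Sharpness.} The main theorem fails at widths one and two. For unrestricted bounded values, every limiting profile occurs (Section~\ref{sec:sharp}).
\end{itemize}

\section{Related work}

\noindent\textbf{Rollout collapse.}
Rollout is due to Abnar and Zuidema~\cite{abnar}. The closest result to ours is the residual-aware dichotomy of~\cite{hlpl}, which builds on~\cite{wu}. Biccari, Huang and Zuazua~\cite{biccari} study rollout through contraction coefficients. These results concern products of stochastic matrices, where no cancellation is possible.

\lead{Jacobian accounts of position bias.}
Barbero et al.~\cite{barbero} bound the Jacobian by a sum over attention paths and derive a first-token limit, treating attention as independent of the input. Chowdhury~\cite{chowdhury} computes the profile of uniform attention with the values represented by a scalar gain. Huan and Yuan~\cite{huan} keep the full derivative and give sufficient conditions for primacy and recency over a finite depth horizon. We know of no earlier necessary and sufficient condition for collapse of the normalized Jacobian of the nonlinear network.

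\lead{Residual scaling and random products.}
Square summability is the known stability condition for randomly initialized residual networks~\cite{hayou}, and $T^{-1/2}$ branch scaling is used against rank collapse~\cite{noci}. Our question concerns almost-sure ratios between Jacobian blocks, which second moments do not decide. Several of our tools are established. Contraction of token differences under masked attention appears in~\cite{wumask}. The reduction of isotropic matrix products to scalar growth factors is from Cohen and Newman~\cite{cohen}, and the use of small moments to prove stability goes back to Khasminskii~\cite{khas}. Generating polynomials by commutators, as in Theorem~\ref{thm:any}, is an idea from ensemble control~\cite{li}.

\section{Notation and problem setup}

\noindent\textbf{Tokens and layers.}
There are $n\ge2$ tokens and $H$ heads. Token $i$ has state $x_i^{(t)}\in\R^d$ after layer $t$. We fix $n,d,H$ and let the depth $T$ grow. The Euclidean, Frobenius and operator norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_2$. ``Almost every input'' refers to Lebesgue measure.

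\lead{Attention kernels.}
Row $i$ of $A^{(t,h)}$ is the softmax over $j\le i$ of $s^{(t,h)}_{ij}+b^{(t,h)}_{ij}$, where
\[
s_{ij}^{(t,h)}=\phi(x_i^{(t-1)})^\top G_{ij}^{(t,h)}\phi(x_j^{(t-1)}).
\]
The query--key matrices $G$ and biases $b$ are deterministic. Dependence of $G$ on $(i,j)$ covers RoPE. ALiBi means that $G$ does not depend on $(i,j)$ and $b^{(t,h)}_{ij}=-\nu_h(i-j)$ with $\nu_h\ge0$. Zero slopes give no positional encoding.

\lead{Residual mixing.}
For a deterministic schedule $\lambda_t\in[0,1]$ and value matrices $V^{(t,h)}\in\R^{d\times d}$,
\begin{equation}\label{eq:net}
x_i^{(t)}=g_t\Big[(1-\lambda_t)x_i^{(t-1)}+\frac{\lambda_t}{H}\sum_{h}V^{(t,h)}\sum_{j\le i}A_{ij}^{(t,h)}x_j^{(t-1)}\Big].
\end{equation}
The \emph{convex model} has $g_t=1$ and $\phi(x)=x$. It contains the dynamics of~\cite{hlpl}. The \emph{additive model} has $\lambda_t<1$, $g_t=1/(1-\lambda_t)$ and $\phi(x)=x/\sqrt{1+|x|^2}$. It has an unscaled skip connection and computes scores from RMS-normalized tokens.

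\lead{Rollout and gradient influence.}
Rollout is $P^{(T)}=R^{(T)}\cdots R^{(1)}$ with $R^{(t)}=(1-\lambda_t)I+\frac{\lambda_t}H\sum_hA^{(t,h)}$. The Jacobian blocks and the normalized gradient influence are
\[
J_{ij}^{(T)}=\frac{\partial x_i^{(T)}}{\partial x_j^{(0)}},
\qquad
Q_{ij}^{(T)}=\frac{\|J_{ij}^{(T)}\|}{\sum_k\|J_{ik}^{(T)}\|},
\]
the latter whenever the denominator is nonzero. Up to a constant, $\|J_{ij}^{(T)}\|$ is the root-mean-square gradient norm over unit linear readouts. Influence \emph{collapses} if $Q_{i1}^{(T)}\to1$ for all $i$. We write $\tau_T=\sum_{t\le T}\lambda_t$ and $\Delta_t=\max_i|x_i^{(t)}-x_1^{(t)}|$.

\section{Finite-depth gradient dynamics: three paths}\label{sec:finite}

The following assumption is in force throughout. It follows from the query, key and bias assumptions of~\cite{hlpl}.

\begin{assumption}[Bounded score parameters]\label{ass:qk}
There is $\beta<\infty$ with $\|G_{ij}^{(t,h)}\|_2\le\beta$ and $|b_{ij}^{(t,h)}-b_{ik}^{(t,h)}|\le\beta$ for all $t,h$ and $j,k\le i$.
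\end{assumption}

\noindent\textbf{The score path is controlled by token differences.}
A perturbation crosses a layer through the skip connection, the values, or the scores. The third path closes as the tokens approach each other.

\begin{proposition}[Three-path recursion]\label{prop:paths}
For $y^{(0)}\in(\R^d)^n$, the vectors $y^{(t)}=J^{(t)}y^{(0)}$ satisfy
\begin{equation}\label{eq:tan}
y_i^{(t)}=g_t\Big[(1-\lambda_t)y_i^{(t-1)}+\frac{\lambda_t}{H}\sum_hV^{(t,h)}\Big(\sum_{j\le i}A_{ij}^{(t,h)}y_j^{(t-1)}+f_i^{(t,h)}\Big)\Big].
\end{equation}
Here $f^{(t,h)}$ is linear in $y^{(t-1)}$ and does not involve the values of layer $t$. Moreover $f_1^{(t,h)}=0$ and
\[
|f_i^{(t,h)}|\le\omega_{t-1}\max_{j\le i}|y_j^{(t-1)}|,
\qquad
\omega_t:=4\beta\Delta_t\max_k|\phi(x_k^{(t)})|\,\max_k\|D\phi(x_k^{(t)})\|_2 .
\]
\end{proposition}

\noindent\textbf{Example (centered values).}
Take the convex model with one head, zero logits and independent Haar orthogonal values. Then
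\[
P_{ii}^{(T)}=\prod_{t\le T}\Big(1-\lambda_t+\frac{\lambda_t}i\Big),
\qquad
\frac{\E\|J_{ii}^{(T)}\|^2}{\E\|J_{11}^{(T)}\|^2}=\prod_{t\le T}\frac{(1-\lambda_t)^2+\lambda_t^2/i^2}{(1-\lambda_t)^2+\lambda_t^2}.
\]
The second product loses only order $\lambda_t^2$ per layer, which suggests our threshold. It does not establish it: the same formula holds at $d=1$, where collapse can fail (Proposition~\ref{prop:low}).

\section{Infinite-depth gradient dynamics}\label{sec:infinite}

We use two conditions on the values. The first is that of~\cite{hlpl}.

\begin{assumption}[Summable value excess]\label{ass:v}
With $C_t=\max_h\|V^{(t,h)}\|_2$, we have $\sum_t\lambda_t(C_t-1)_+<\infty$.
\end{assumption}

\begin{assumption}[Isotropic values]\label{ass:iso}
$V^{(t,h)}=\mu_tI+(1-\mu_t)\Xi^{(t,h)}$ with deterministic $\mu_t\in[0,1]$ and i.i.d.\ matrices $\Xi^{(t,h)}$. For every unit vector $e$, the law of $\Xi^{(t,h)}e$ is that of one orthogonally invariant random vector $\xi$, with $\E|\xi|^3<\infty$ and $\E|\xi|^{-s_0}<\infty$ for some $s_0\in(0,1]$. Put $\sigma^2=\E|\xi|^2$.
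\end{assumption}

Examples of $\Xi$ are Haar orthogonal matrices, matrices with i.i.d.\ centered Gaussian entries, and low-rank products $W_OW_V$ of two independent such Gaussian matrices. Call the network \emph{stable} if, for each input, $\sup_{t,i}|\phi(x_i^{(t)})|<\infty$ almost surely.

\begin{lemma}[Stability]\label{lem:stable}
The network is stable in each of these cases:
\begin{enumerate}
\item[(a)] the additive model;
\item[(b)] the convex model, if Assumption~\ref{ass:v} holds almost surely;
\item[(c)] the convex model under Assumption~\ref{ass:iso}, if $\mu_t\equiv0$ and $\limsup_t\lambda_t(1+\sigma^2/H)<2$.
\end{enumerate}
In a stable network there is $\varepsilon>0$, depending on the input and weights, with $A_{ij}^{(t,h)}\ge\varepsilon$ for all $t,h$ and $j\le i$.
\end{lemma}

Case (b) and the lower bound are as in~\cite{hlpl}. Their rollout dichotomy uses only this lower bound, so it holds in every stable network.

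\begin{theorem}[Jacobian dichotomy for arbitrary values]\label{thm:abs}
Consider the convex model under Assumption~\ref{ass:v}.
\begin{enumerate}
\item[(i)] \textbf{Summable mixing.} If $\sum_t\lambda_t<\infty$, then $J^{(T)}$ converges at every input. Unless $J_{ii}^{(T)}$ is the zero function of the input for some finite $T$, its limit is nonzero at almost every input. The exception cannot occur if $\lambda_t(1+C_t)<1$ for all $t$.
\item[(ii)] \textbf{Non-summable mixing.} At every input there is $K<\infty$ such that, for all $T$ and $2\le j\le i$,
\[
\|J_{ij}^{(T)}\|\le Ke^{-(j-1)\varepsilon\tau_T},
\qquad
\|J_{i1}^{(T)}-J_{11}^{(T)}\|\le K(1+\tau_T)e^{-\varepsilon\tau_T}.
\]
Both quantities therefore tend to zero if $\sum_t\lambda_t=\infty$.
\end{enumerate}
\end{theorem}

Rollout solves~\eqref{eq:tan} with $g_t=1$, $V=I$ and $f=0$, and in that case the same proof returns the dichotomy of~\cite{hlpl}. Part (ii) gives collapse of $Q^{(T)}$ only when $J_{11}^{(T)}$ decays more slowly than its bounds. The main theorem makes this comparison. Define the \emph{effective mixing}
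\[
m_t=\lambda_t(\mu_t+\lambda_t),\qquad \kappa_T=\sum_{t\le T}m_t .
\]

\begin{theorem}[Gradient-influence collapse dichotomy]\label{thm:main}
Let $d\ge3$ and consider a stable network of either model under Assumption~\ref{ass:iso}. For almost every input, the following holds almost surely.
\begin{enumerate}
\item[(i)] \textbf{Finite effective mixing.} If $\sum_tm_t<\infty$, then $Q^{(T)}$ converges and $\lim_TQ_{ii}^{(T)}>0$ for every $i$.
\item[(ii)] \textbf{Infinite effective mixing.} If $\sum_tm_t=\infty$, then influence collapses. There is a possibly random $c>0$ such that
\[
\max_i\big(1-Q_{i1}^{(T)}\big)\le e^{-c\kappa_T}\qquad\text{for all large }T.
\]
\end{enumerate}
\end{theorem}

To state the rate, put $u_t=\lambda_t\mu_t$ and $v_t=\lambda_t(1-\mu_t)$. For $a\in[0,1]^H$, let $\bar a$ and $\overline{a^2}$ be the averages of $a_h$ and $a_h^2$. With independent copies $\xi_h$ of $\xi$, define
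\[
\psi_{u,v}(a)=\E\log\Big|(1-u-v+u\bar a)e_1+\frac vH\sum_ha_h\xi_h\Big|,
\qquad
\gamma_t(a)=\psi_{u_t,v_t}(\one)-\psi_{u_t,v_t}(a).
\]

\begin{theorem}[Exact collapse rate]\label{thm:rate}
In case (ii) of Theorem~\ref{thm:main}, assume ALiBi with slopes $\nu_h\ge0$ and set $a_h=1/(1+e^{-\nu_h})$. For almost every input, almost surely,
\[
\log\max_i\big(1-Q_{i1}^{(T)}\big)=-(1+o(1))\sum_{t\le T}\gamma_t(a).
\]
If $\lambda_t\to0$, then
\begin{equation}\label{eq:gamma}
\gamma_t(a)=(1+o(1))\Big[(1-\bar a)u_t+\frac{\sigma^2(d-2)}{2dH}\big(1-\overline{a^2}\big)v_t^2\Big].
\end{equation}
\end{theorem}

\noindent\textbf{Discussion.}
Take centered Gaussian values of variance $1/d$ and $\lambda_t=(t+1)^{-r}$ with $r>0$. Both models are stable. Rollout collapses exactly for $r\le1$, and gradient influence exactly for $r\le1/2$. At $r=1/2$, with one head and no positional encoding,
\[
\max_i\big(1-Q_{i1}^{(T)}\big)=T^{-\frac{3(d-2)}{8d}+o(1)},
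\qquad\text{whereas}\qquad
\max_i\big(1-P_{i1}^{(T)}\big)\le e^{-\Omega(\sqrt T)}.
\]
The exponent on the left does not depend on the query and key matrices.

\section{Sharpness}\label{sec:sharp}

In this section we use the convex model with one head and zero logits. All values have $\|V^{(t)}\|_2\le1$ and all schedules have $\sum_t\lambda_t=\infty$. Hence the assumptions of~\cite{hlpl} hold and rollout collapses.

\lead{The schedule alone does not determine influence.}

\begin{theorem}[Every profile occurs]\label{thm:any}
Let $d\ge3$, let $\lambda_t<1$ for all $t$, and let $\sum_t\lambda_t=\infty$. For every probability vector $\pi\in\R^n$ there are values with $\|V^{(t)}\|_2\le1$ such that $Q_{nj}^{(T)}\to\pi_j$ for all $j$ and all inputs.
\end{theorem}

\noindent\textbf{The width and the sign of the mean matter.}

\begin{proposition}[Failure of collapse]\label{prop:low}
In (a) and (b), let $\lambda_t\equiv\lambda\in(0,1/2)$.
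\begin{enumerate}
\item[(a)] If $d=1$ and the values are independent uniform signs, then $Q_{nj}^{(T)}\to2^{1-n}\binom{n-1}{j-1}$ almost surely.
\item[(b)] If $d=2$ and the values are independent uniform rotations, then almost surely $Q_{22}^{(T)}\ge1/3$ infinitely often.
\item[(c)] If $V^{(t)}\equiv-I$, $\lambda_t\le1/2$ and $\sum_t\lambda_t=\infty$, the limit in (a) holds at every width.
\end{enumerate}
\end{proposition}

Cases (a) and (b) satisfy every hypothesis of Theorem~\ref{thm:main}(ii) except $d\ge3$. In (a) and (c), influence peaks in the middle of the context.

\section{Discussion and limitations}

\noindent\textbf{Architecture.}
As in~\cite{hlpl}, the context length is fixed and there are no MLP blocks. The additive model normalizes the inputs to the scores but not the inputs to the values, so it is not a full Pre-LN Transformer.

\lead{Trained models.}
Assumption~\ref{ass:iso} describes initialization, possibly with an identity component, and we do not claim it for trained weights. Our results are asymptotic and do not contradict the finite-depth agreement measured in~\cite{hlpl}. They show that boundedness alone cannot guarantee such agreement.

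\section{Conclusion}

Total mixing decides whether sensitivity to later tokens vanishes in absolute terms. Whether the first token takes over the normalized profile also depends on the values. In the isotropic family, their identity component contributes at first order in $\lambda_t$ and their fluctuations at second order. Influence collapses exactly when the sum of these contributions diverges.

\subsection*{AI use statement}
This paper was written by an AI system. The proofs have not been machine-checked.

\appendix

\section*{Appendix overview}
Appendix~\ref{app:det} proves the three-path recursion, stability and Theorem~\ref{thm:abs}.\\
Appendix~\ref{app:iso} proves Theorems~\ref{thm:main} and~\ref{thm:rate}.\\
Appendix~\ref{app:sharp} proves the sharpness results.

\section{Proofs for arbitrary values}\label{app:det}

Let $\F_t$ be generated by the values of layers $1,\dots,t$, and write $\E_{t-1}=\E[\,\cdot\mid\F_{t-1}]$. A quantity at layer $t$ is \emph{predictable} if it is $\F_{t-1}$-measurable. We use the Robbins--Siegmund theorem~\cite{rs}: if $U_t\ge0$ is adapted, $a_t,b_t\ge0$ are predictable, and
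\[
\E_{t-1}U_t\le(1+a_t)U_{t-1}+b_t,
\]
then $U_t$ has a finite limit almost surely on $\{\sum_t(a_t+b_t)<\infty\}$. We also use that
\begin{equation}\label{eq:sum}
\sum_ta_t\exp\Big(-c\sum_{s<t}a_s\Big)<\infty
\end{equation}
for $c>0$ and bounded $a_t\ge0$, by comparison with an integral.

\subsection{Proof of Proposition~\ref{prop:paths} (finite-depth case)}

\begin{proof}
Drop the layer and head indices, and let a dot denote the derivative in direction $y^{(0)}$. Differentiating~\eqref{eq:net} gives~\eqref{eq:tan} with
\[
f_i=\sum_j\dot A_{ij}x_j=\sum_j\dot A_{ij}(x_j-x_1),
\qquad
\dot A_{ij}=A_{ij}\Big(\dot s_{ij}-\sum_kA_{ik}\dot s_{ik}\Big),
\]
because $\sum_j\dot A_{ij}=0$. Hence $f_1=0$ and $|f_i|\le2\Delta\max_{j\le i}|\dot s_{ij}|$. By the product rule,
$|\dot s_{ij}|\le2\beta\max_k|\phi(x_k)|\max_k\|D\phi(x_k)\|_2\max_{k\le i}|y_k|$.
\end{proof}

\subsection{Stability and convergent products}

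Put $k_t=\lambda_t(C_t-1)_+$. Then $\lambda_tC_t\le\lambda_t+k_t$, so
\begin{equation}\label{eq:step}
1-\lambda_t+\lambda_tC_t(1-c)\le1-c\lambda_t+k_t\qquad(0\le c\le1).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
In (a), $|\phi|\le1$. In (b), \eqref{eq:step} shows that layer $t$ multiplies $\max_i|x_i|$ by at most $1+k_t$. In (c) the values are independent and centered, so
\[
\E_{t-1}|x_i^{(t)}|^2\le(1-\lambda_t)^2|x_i^{(t-1)}|^2+\frac{\lambda_t^2\sigma^2}{H}\sum_{j\le i}|x_j^{(t-1)}|^2 .
\]
For $U_t=\sum_i\zeta^i|x_i^{(t)}|^2$ with $0<\zeta<1$, this gives
\[
\E_{t-1}U_t\le\Big[(1-\lambda_t)^2+\frac{\lambda_t^2\sigma^2}{H(1-\zeta)}\Big]U_{t-1}.
\]
For small $\zeta$ the bracket is eventually at most one, so $U_t$ is almost surely bounded. Finally, if $|\phi(x_i^{(t)})|\le C_X$, the logits in a row differ by at most $2\beta C_X^2+\beta$. Take $\varepsilon=e^{-2\beta C_X^2-\beta}/n$.
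\end{proof}

\begin{lemma}[Convergent products]\label{lem:prod}
Let $N_t$ be adapted square matrices such that $c_t=\|\E_{t-1}N_t\|+\E_{t-1}\|N_t\|^2$ is almost surely summable. Almost surely, $L_{s,T}=(I+N_T)\cdots(I+N_{s+1})$ has a limit $L_s$ for every $s$, and $L_s$ is invertible for all large $s$.
\end{lemma}

\begin{proof}
Replace $N_t$ by zero as soon as the predictable sum $\sum_{r\le t}c_r$ exceeds a given integer. Taking a union over these integers, we may assume that $\sum_tc_t$ is bounded. Since $\E_{t-1}\|L_{s,t}\|^2\le(1+2c_t)\|L_{s,t-1}\|^2$, the sequence $L_{s,t}$ is almost surely bounded. Its increments $N_tL_{s,t-1}$ therefore have almost surely summable conditional means and second moments, so it converges by the martingale convergence theorem. For the same reason $\sum_t\operatorname{tr}N_t$ converges. Also $\sum_t\|N_t\|^2<\infty$. For large $t$ we have $\log|\det(I+N_t)|=\operatorname{tr}N_t+O(\|N_t\|^2)$, which is the term of a convergent series. Thus $\det L_s\ne0$ for large $s$.
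\end{proof}

\subsection{Proof of Theorem~\ref{thm:abs}}

\begin{proof}
Constants may depend on the input and weights, but not on the depth. Omitting layer indices on the right,
\[
x_i^{(t)}-x_1^{(t)}=(1-\lambda_t)(x_i-x_1)+\frac{\lambda_t}H\sum_hV^h\sum_{j\ge2}A^h_{ij}(x_j-x_1).
\]
The inner weights sum to at most $1-\varepsilon$. By~\eqref{eq:step}, $\Delta_t\le(1-\varepsilon\lambda_t+k_t)\Delta_{t-1}$. The states are bounded, so $\omega_t=O(e^{-\varepsilon\tau_t})$. By~\eqref{eq:sum}, the numbers $l_t=(\lambda_t+k_t)\omega_{t-1}$ are summable.

(ii) If $y^{(0)}$ vanishes in the slots before $j$, so does every $y^{(t)}$. Each row $i\ge j$ puts attention at least $(j-1)\varepsilon$ on those slots. Hence
\[
\max_i|y_i^{(t)}|\le\big(1-(j-1)\varepsilon\lambda_t+k_t+l_t\big)\max_i|y_i^{(t-1)}|.
\]
This proves the first bound. With $j=1$ it shows that every $y^{(t)}$ is bounded. For $D_t=\max_i|y_i^{(t)}-y_1^{(t)}|$, subtracting the first equation in~\eqref{eq:tan} gives $D_t\le(1-\varepsilon\lambda_t+k_t)D_{t-1}+O(l_t)$. Therefore
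\[
e^{\varepsilon\tau_t}D_t\le e^{k_t}e^{\varepsilon\tau_{t-1}}D_{t-1}+O(\lambda_t+k_t).
\]
Iterating, with $y^{(0)}$ supported in slot one, proves the second bound.

(i) The Jacobian of layer $t$ is $I+N_t$ with $\|N_t\|=O(\lambda_t+k_t)$. Lemma~\ref{lem:prod} gives $J^{(T)}\to L_sJ^{(s)}$, with $L_s$ invertible for large $s$. These matrices are block lower triangular, so $\lim_TJ_{ii}^{(T)}=(L_s)_{ii}J_{ii}^{(s)}$ with $(L_s)_{ii}$ invertible. Each $J_{ii}^{(s)}$ is a real-analytic function of the input. If none vanishes identically, the union of their zero sets is null, which proves the claim. At the zero input $f=0$, and $J_{ii}^{(s)}$ is the ordered product of the matrices
\begin{equation}\label{eq:diag}
(1-\lambda_t)I+\frac{\lambda_t}H\sum_hA_{ii}^{(t,h)}V^{(t,h)} .
\end{equation}
They are invertible when $\lambda_t(1+C_t)<1$.
\end{proof}

\section{Proofs for isotropic values}\label{app:iso}

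Throughout this appendix $d\ge3$ and Assumption~\ref{ass:iso} holds. We first estimate one layer, with errors proportional to its effective mixing. We then prove a synchronization lemma and apply it twice, to the states and to their derivatives.

\subsection{One layer}

\noindent\textbf{Spherical means.}
Let $S$ be uniform on the unit sphere, $w\in\R^d$ and $r\ge0$. The law of $|w+rS|$ depends symmetrically on $|w|$ and $r$. The Laplacian of $\log|x|$ is $(d-2)|x|^{-2}>0$, and $|x|^{-s}$ is superharmonic for $0<s\le1$. The mean-value inequalities give
\begin{align}
&\E\log|w+rS|\ \text{ is strictly increasing in }|w|\text{ and in }r,\label{eq:sub}\\
&\E|w+rS|^{-s}\le\max(|w|,r)^{-s}\qquad(0<s\le1).\label{eq:super}
\end{align}
For a random variable $X\ge0$, let $\Lambda_q(X)=q^{-1}\log\E X^q$ and $\Lambda_0(X)=\E\log X$. This is nondecreasing in $q$. It tends to $\Lambda_0(X)$ as $q\to0$ from either side, provided some moment of that sign is finite. By Cauchy--Schwarz,
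\begin{equation}\label{eq:cs}
\E(X/X')^{q/2}\le\exp\Big(\frac q2\big[\Lambda_q(X)-\Lambda_{-q}(X')\big]\Big)\qquad(q>0).
\end{equation}

\lead{Configurations.}
A \emph{configuration} consists of $u,v\ge0$ with $\lambda=u+v\le1$, and matrices $Y,Z^1,\dots,Z^H\in\R^{d\times n}$ with $\|Y\|=1$ and $\|Z^h\|\le3\sqrt n$. Put
\[
Y'=(1-\lambda)Y+\frac1H\sum_h(uI+v\Xi^h)Z^h,\qquad m=u+\lambda^2,
\]
and abbreviate $\Lambda_q=\Lambda_q(\|Y'\|)$ and $\psi=\psi_{u,v}$. Note that $u+v^2\le m\le3(u+v^2)$ and $m\le2\lambda$.

A configuration is \emph{single-column} if $Y$ and all $Z^h$ vanish outside the last column. Given $\theta\in(0,1]^H$, it is \emph{$\eta$-aligned} if the first $n-1$ columns of $Y$ together have norm at most $\eta$ and $\|Z^h-a_hY\|\le\eta$ for some $a_h\in[0,\theta_h]$. The $\eta$-aligned configurations form compact sets, which decrease to the $0$-aligned ones as $\eta\downarrow0$. For a $0$-aligned configuration, $\Lambda_0=\psi(a)$.

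\begin{lemma}[One-layer moments]\label{lem:one}
Fix $\theta\in(0,1]^H$ and $\delta>0$. There is $K<\infty$ such that, for all sufficiently small $q,\eta>0$:
\begin{enumerate}
\item[(a)] $\Lambda_q\le\psi(\theta)+Km$ for every configuration;
\item[(b)] $\Lambda_q\le\psi(\theta)+\delta m$ for every $\eta$-aligned configuration;
\item[(c)] $\Lambda_{-q}\ge\psi(\theta)-\delta m$ for every single-column configuration with $\|Z^h-\theta_hY\|\le\eta$ for all $h$.
\end{enumerate}
If $\theta\in(0,1)^H$, then $\psi(\one)-\psi(\theta)$ lies between two positive constant multiples of $m$.
\end{lemma}

\begin{proof}
Statements (a)--(c) persist when $q$ or $\eta$ decreases, so we may treat small and large $\lambda$ separately. The case $\lambda=0$ is trivial.

\emph{Small steps.} Let $\bar Z=\frac1H\sum_hZ^h$, $W=\frac1H\sum_h\Xi^hZ^h$ and $D=(u\bar Z+vW)/(1-\lambda)$. Then $Y'=(1-\lambda)(Y+D)$, $\E W=0$, and $\E\|W\|^3$ is uniformly bounded. Take $\lambda\le1/(24\sqrt n)$, so that $u\|\bar Z\|\le1/8$.

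On the event $v\|W\|\le1/8$ we have $\|D\|\le1/2$, and uniformly for $|q|\le1$,
\[
\|Y+D\|^q=1+q\langle Y,D\rangle+\frac q2\big(\|D\|^2-(2-q)\langle Y,D\rangle^2\big)+O(\|D\|^3).
\]
On the complementary event the Taylor polynomial is $O(v^3\|W\|^3)$, and so is the left side if $q\ge0$. For $q<0$ we consider only single-column configurations. Then $W$ is an orthogonally invariant vector, and~\eqref{eq:super} bounds the conditional mean of the left side given $\|W\|$ by $4/3$. On the complementary event this is again $O(v^3\|W\|^3)$. In both cases the expected remainder is $O(u^3+v^3)$. Since $\E W=0$, we obtain $\E\|Y+D\|^q=1+qS_q+O(\lambda m)$, where
\[
S_q=u\langle Y,\bar Z\rangle+\frac{v^2}2\big(\E\|W\|^2-(2-q)\E\langle Y,W\rangle^2\big)=O(m).
\]
Taking logarithms, for $\lambda$ small and $0<|q|\le1$,
\begin{equation}\label{eq:exp}
\Lambda_q=\log(1-\lambda)+S_q+O(\lambda m/|q|).
\end{equation}

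For a $0$-aligned configuration, $\E\|W\|^2=\sigma^2\overline{a^2}/H$ and $\E\langle Y,W\rangle^2=\E\|W\|^2/d$. Thus $S_0$ equals
\[
\ell(a):=u\bar a+\frac{\sigma^2(d-2)}{2dH}v^2\overline{a^2}.
\]
The coefficients of $u$ and $v^2$ in $S_q$ are polynomials in $(q,Y,Z)$. An $\eta$-aligned configuration is within $O(\eta)$ of a $0$-aligned one with the same $u,v,a$. For it, therefore, $S_q=\ell(a)+O((|q|+\eta)m)$. Applying $\Lambda_{-q}\le\Lambda_0\le\Lambda_q$ with $q=\sqrt\lambda$ to a $0$-aligned configuration gives
\begin{equation}\label{eq:psi}
\psi(a)=\log(1-\lambda)+\ell(a)+O(\sqrt\lambda\,m).
\end{equation}
Since $\ell(a)\le\ell(\theta)$, statements (b) and (c) follow from~\eqref{eq:exp} and~\eqref{eq:psi} for $\lambda\le\lambda_0$, on choosing first $q,\eta$ and then $\lambda_0$ small. Statement (a) follows from~\eqref{eq:exp} at $q=1$. The last assertion follows in this range from~\eqref{eq:psi}, because $\ell(\one)-\ell(\theta)$ is comparable to $m$.

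\emph{Large steps.} Now let $\lambda\ge\lambda_0$, so that $m\ge\lambda_0^2$. Put $\theta_*=\min_h\theta_h$. Let $\mathcal C$ be the compact set of single-column configurations with $\lambda\ge\lambda_0$ and $\|Z^h-\theta_hY\|\le\theta_*/2$ for all $h$. We claim that $\E\|Y'\|^{-s_0}$ is bounded on $\mathcal C$. If $v\le1/2$, the nonrandom part of $Y'$ has inner product at least $\theta_*/4$ with $Y$, and~\eqref{eq:super} gives the bound $(4/\theta_*)^{s_0}$. If $v>1/2$, condition on $\|\Xi^1Z^1\|$ and on the other heads. Then~\eqref{eq:super} gives the bound $(4H/\theta_*)^{s_0}\E|\xi|^{-s_0}$.

By uniform integrability, $\Lambda_{-q}$ is finite and continuous on $\mathcal C$ for $0\le q<s_0$. In particular $\psi(\theta)$ is finite and continuous in $(u,v)$. Statement (a) follows, since $\Lambda_1$ is bounded above.

In the definition of $\psi(a)$, increase the coefficient of $e_1$ and then the coefficients of the $\xi_h$ one at a time. Applying~\eqref{eq:sub} conditionally at each step shows that $\psi$ is nondecreasing in $a$, and that $\psi(\theta)<\psi(\one)$ if $\theta\in(0,1)^H$. By continuity and compactness this proves the last assertion.

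For $0<q\le1$, the moment $\E\|Y'\|^q$ is continuous in the configuration. Hence the sets $\{\Lambda_q<\psi(\theta)+\delta m\}$ are open. They increase as $q\downarrow0$. They cover the compact set of $0$-aligned configurations with $\lambda\ge\lambda_0$, since there $\Lambda_q\to\psi(a)\le\psi(\theta)$. One of them therefore contains this compact set, and so it contains the $\eta$-aligned configurations with $\lambda\ge\lambda_0$ for small $\eta$. This proves (b). For (c), apply the same argument to the relatively open sets $\{\Lambda_{-q}>\psi(\theta)-\delta m\}\subseteq\mathcal C$, which cover the configurations in $\mathcal C$ with $Z^h=\theta_hY$ for all $h$.
\end{proof}

\begin{lemma}[Nonvanishing]\label{lem:nonzero}
For each $y\ne0$, almost surely $J_{11}^{(t)}y\ne0$ for all $t$. For almost every input, almost surely $J_{ii}^{(t)}e_1\ne0$ for all $i$ and $t$.
\end{lemma}

\begin{proof}
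The matrix~\eqref{eq:diag} almost surely does not annihilate a given predictable nonzero vector. Indeed, if $v_t=0$ it is a positive multiple of $I$, and if $v_t>0$ the image has a conditional law without atoms. This proves the first claim, and the second at the zero input. By analyticity, almost surely the second claim holds at almost every input. Now apply Fubini's theorem.
\end{proof}

\subsection{Synchronization relative to the first token}

\begin{lemma}[Synchronization]\label{lem:sync}
Assume $\sum_tm_t=\infty$. Fix $\theta\in(0,1)^H$ and $\alpha\in(0,1)$, and put $\Gamma_t=\sum_{s\le t}\gamma_s(\theta)$. Let $y^{(t)}$ solve~\eqref{eq:tan} from a deterministic initial value with $y_1^{(0)}\ne0$, for arbitrary predictable causal stochastic matrices $A^{(t,h)}$ and predictable vectors $f_i^{(t,h)}$ with $f_1^{(t,h)}=0$. Consider the event that, for all $i\ge2$ and all $h$,
\[
\limsup_tA_{ii}^{(t,h)}\le\theta_h
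\quad\text{and}\quad
|f_i^{(t,h)}|\le e^{-\alpha\Gamma_{t-1}}\max_{j\le i}|y_j^{(t-1)}|\ \text{ for all large }t.
\]
Almost surely on this event, $\max_i|y_i^{(T)}-y_1^{(T)}|\le e^{-(\alpha-o(1))\Gamma_T}|y_1^{(T)}|$.
\end{lemma}

\begin{proof}
By rescaling we may take $g_t=1$. Write $\gamma_t=\gamma_t(\theta)$. By Lemma~\ref{lem:one}, $\gamma_t$ is comparable to $m_t$, so it is bounded and $\Gamma_t\to\infty$. Choose $\delta>0$ with $2\delta m_t\le(1-\alpha)\gamma_t$ for all $t$. Take $q,\eta$ as in Lemma~\ref{lem:one} for both $\theta$ and $\one$. Set $p=q/2$, $\zeta=\eta/(4\sqrt n)$ and $w_t=e^{-\alpha\Gamma_t}$.

\emph{Localization.} Fix $t_0$ with $w_{t_0}\le\zeta$. By a union over $t_0$, it suffices to treat the event on which the bound on $f$ and the bounds $A_{ii}^{(t,h)}\le\theta_h+\zeta$, $i\ge2$, hold for all $t>t_0$. These conditions are predictable. From the first layer after $t_0$ at which one fails, replace $f$ by zero and put all attention on token one. This does not change the process on the event. We may thus assume that the conditions always hold for $t>t_0$, and we condition on $\F_{t_0}$.

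\emph{Prefix norms.} At time $t$, define
\[
\chi_1=w_ty_1,\qquad \chi_j=y_j-y_1\ \ (j\ge2),\qquad
\rho_i^2=\sum_{j\le i}|\chi_j|^2,\qquad r_i=(\rho_i/|y_1|)^p .
\]
The auxiliary vector $\chi_1$ will absorb the forcing $f$. By Lemma~\ref{lem:nonzero}, $y_1\ne0$, so all $\rho_i$ are positive.

Consider a layer $t>t_0$, and let unmarked states refer to time $t-1$. Put $z_1^h=\chi_1$ and
\[
z_j^h=\sum_{2\le k\le j}A_{jk}^{(t,h)}\chi_k+f_j^{(t,h)}\qquad(j\ge2).
\]
The vector $(1-\lambda_t)\chi_j+\frac{\lambda_t}H\sum_hV^{(t,h)}z_j^h$ equals $\chi_j^{(t)}$ for $j\ge2$. For $j=1$ it equals $w_{t-1}y_1^{(t)}$, which is at least as long as $\chi_1^{(t)}$. Also $|f_j^{(t,h)}|\le\rho_1+w_{t-1}\rho_j$, so $|z_j^h|\le3\rho_j$.

Fix $i\ge2$ and form the configuration with $(u,v)=(u_t,v_t)$ and
\[
Y=\rho_i^{-1}(0,\dots,0,\chi_1,\dots,\chi_i),\qquad Z^h=\rho_i^{-1}(0,\dots,0,z_1^h,\dots,z_i^h).
\]
Then $\rho_i^{(t)}\le\|Y'\|\rho_i$. The growth factor $|y_1^{(t)}|/|y_1|$ comes from a single-column configuration with $Z^h=Y$, to which Lemma~\ref{lem:one}(c) applies with $\one$ in place of $\theta$.

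\emph{Two cases.} Suppose that $\rho_{i-1}\le\zeta\rho_i$, and put $a_h=\min(A_{ii}^{(t,h)},\theta_h)$. For $j<i$ we have $|z_j^h-a_h\chi_j|\le4\rho_j\le4\zeta\rho_i$. Moreover
\[
|z_i^h-a_h\chi_i|\le\zeta\rho_i+\rho_{i-1}+\rho_1+w_{t-1}\rho_i\le4\zeta\rho_i .
\]
So the configuration is $\eta$-aligned. By~\eqref{eq:cs} and Lemma~\ref{lem:one}(b),(c),
\[
\E_{t-1}r_i^{(t)}\le e^{-p(\gamma_t-2\delta m_t)}r_i\le e^{-p\alpha\gamma_t}r_i .
\]
If instead $\rho_{i-1}>\zeta\rho_i$, then $r_i\le\zeta^{-p}r_{i-1}$, and parts (a) and (c) give $\E_{t-1}r_i^{(t)}\le(1+O(\gamma_t))r_i$. In both cases, for a constant $K'$,
\begin{equation}\label{eq:drift}
\E_{t-1}r_i^{(t)}\le e^{-p\alpha\gamma_t}r_i^{(t-1)}+K'\gamma_t\,r_{i-1}^{(t-1)}.
\end{equation}

\emph{Induction on the token.} We show that, for every $\alpha'\in(0,\alpha)$, the process $U_t=e^{p\alpha'\Gamma_t}r_i^{(t)}$ is almost surely bounded. For $i=1$ this holds because $r_1^{(t)}=e^{-p\alpha\Gamma_t}$. For $i\ge2$, \eqref{eq:drift} gives
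\[
\E_{t-1}U_t\le U_{t-1}+K'\gamma_te^{p\alpha'\Gamma_t}r_{i-1}^{(t-1)}.
\]
Apply the induction hypothesis with an exponent strictly between $\alpha'$ and $\alpha$. By~\eqref{eq:sum}, the last terms are almost surely summable, so $U_t$ converges by the Robbins--Siegmund theorem. The case $i=n$, with $\alpha'\uparrow\alpha$ along a sequence, proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix an input with $x_1^{(0)}\ne0$ for which Lemma~\ref{lem:nonzero} holds.

\begin{proof}[Proof of (i)]
Here $\sum_t(u_t+\lambda_t^2)<\infty$, so $\lambda_t\le1/2$ for large $t$. For such $t$, both the state update and the layer Jacobian are matrices of the form $g_t(1-\lambda_t)(I+N_t)$, with
\[
N_t=\frac1{H(1-\lambda_t)}\sum_h\big(I_n\otimes(u_tI+v_t\Xi^{(t,h)})\big)B^{(t,h)}
\]
for predictable block lower triangular matrices $B^{(t,h)}$. If their norms are at most $B_t$, then $\|\E_{t-1}N_t\|=O(u_tB_t)$ and $\E_{t-1}\|N_t\|^2=O(\lambda_t^2B_t^2)$.

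For the states, $B^{(t,h)}=A^{(t,h)}\otimes I$ is bounded. Lemma~\ref{lem:prod} and $g_t(1-\lambda_t)\le1$ show that the states are almost surely bounded, and hence so is $\omega_t$. For the Jacobian, Proposition~\ref{prop:paths} gives $B_t=O(1+\omega_{t-1})$, so Lemma~\ref{lem:prod} applies again. For large $s$,
\[
J^{(T)}\Big/\prod_{s<t\le T}g_t(1-\lambda_t)\longrightarrow L_sJ^{(s)},
\]
where $L_s$ is invertible and block lower triangular. The diagonal blocks $(L_s)_{ii}J_{ii}^{(s)}$ of the limit are nonzero by Lemma~\ref{lem:nonzero}. Since $Q^{(T)}$ is unchanged by scalar factors, it converges and its limit has a positive diagonal.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix $\theta\in(0,1)^H$, define $\Gamma_t$ as in Lemma~\ref{lem:sync}, and work on the event
\[
\Omega_\theta=\big\{\limsup_tA_{ii}^{(t,h)}\le\theta_h\text{ for all }i\ge2\text{ and all }h\big\}.
\]
The states solve~\eqref{eq:tan} with $f=0$. Lemma~\ref{lem:sync}, applied for all rational $\alpha\in(0,1)$, gives
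\begin{equation}\label{eq:states}
\Delta_t/|x_1^{(t)}|\le e^{-(1-o(1))\Gamma_t}.
\end{equation}
In the convex model the states are bounded by some $C_X$, so $\omega_t\le4\beta C_X^2\Delta_t/|x_1^{(t)}|$. In the additive model $|\phi|\le1$ and $\|D\phi(x)\|_2\le1/|x|$, so $\omega_t\le8\beta\Delta_t/|x_1^{(t)}|$ once $\Delta_t\le|x_1^{(t)}|/2$. In both models, therefore, $\omega_t\le e^{-(1-o(1))\Gamma_t}$.

By Proposition~\ref{prop:paths}, Lemma~\ref{lem:sync} now applies to $y^{(t)}=J^{(t)}y^{(0)}$ for every rational $\alpha\in(0,1)$. Take $y^{(0)}$ with $e_k$ in slot one and zeros elsewhere. Then take $y^{(0)}$ with $e_k$ in slots one and $j$, and subtract. Summing over $k$ and $j$,
\begin{equation}\label{eq:upper}
\|J_{i1}^{(T)}-J_{11}^{(T)}\|+\sum_{j\ge2}\|J_{ij}^{(T)}\|\le e^{-(1-o(1))\Gamma_T}\|J_{11}^{(T)}\|.
\end{equation}
Hence $\max_i(1-Q_{i1}^{(T)})\le e^{-(1-o(1))\Gamma_T}$ almost surely on $\Omega_\theta$. By Lemma~\ref{lem:one}, $\Gamma_T$ is comparable to $\kappa_T$. By Lemma~\ref{lem:stable}, $A_{ii}^{(t,h)}\le1-\varepsilon$ for $i\ge2$, so almost surely $\Omega_\theta$ occurs for some rational $\theta$.
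\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
By~\eqref{eq:states} and the bounds that follow it, $\omega_t\to0$ and $\phi(x_j^{(t)})-\phi(x_1^{(t)})\to0$ almost surely. As $G$ does not depend on positions, the differences between content scores within a row tend to zero. Thus, for $i\ge2$,
\[
A_{ii}^{(t,h)}\longrightarrow\Big(\sum_{k=0}^{i-1}e^{-\nu_hk}\Big)^{-1}\le a_h,
\]
with equality at $i=2$. So $\Omega_a$ has probability one, and~\eqref{eq:upper} with $\theta=a$ gives the upper bound.

For the lower bound let $y^{(t)}=J_{22}^{(t)}e_1$, which is nonzero by Lemma~\ref{lem:nonzero}. By Proposition~\ref{prop:paths},
\[
y^{(t)}=g_t\Big[(1-\lambda_t)y^{(t-1)}+\frac{\lambda_t}H\sum_hV^{(t,h)}z^{(t,h)}\Big],
\]
where $z^{(t,h)}$ is predictable and $|z^{(t,h)}-a_hy^{(t-1)}|=o(|y^{(t-1)}|)$. Fix $\delta>0$ and $k\le d$, and take $q,\eta$ from Lemma~\ref{lem:one} for both $a$ and $\one$. Consider
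\[
U_t=\Big(e^{-\Gamma_t-2\delta\kappa_t}\,|J_{11}^{(t)}e_k|\big/|y^{(t)}|\Big)^{q/2}.
\]
Start it at a time $t_0$, and freeze it just before the first later layer at which $|z^{(t,h)}-a_hy^{(t-1)}|>\eta|y^{(t-1)}|$ for some $h$. Apply~\eqref{eq:cs}, using Lemma~\ref{lem:one}(b) with $\one$ for the numerator and Lemma~\ref{lem:one}(c) with $a$ for the denominator. This shows that, given $\F_{t_0}$, the frozen process is a nonnegative supermartingale. It is therefore almost surely bounded. Almost surely there is a $t_0$ for which it is never frozen.

Taking all $k$ and letting $\delta\downarrow0$ along a sequence gives
$\|J_{22}^{(T)}\|\ge e^{-(1+o(1))\Gamma_T}\|J_{11}^{(T)}\|$. By~\eqref{eq:upper}, $1-Q_{21}^{(T)}=(1+o(1))\|J_{22}^{(T)}\|/\|J_{11}^{(T)}\|$, which proves the lower bound. Finally, \eqref{eq:gamma} follows from~\eqref{eq:psi}.
\end{proof}

\section{Proofs of the sharpness results}\label{app:sharp}

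With zero logits the network is linear, and every attention kernel is the Ces\`aro matrix $M$, with $M_{ij}=1/i$ for $j\le i$. The Jacobian of layer $t$ is $(1-\lambda_t)I+\lambda_tM\otimes V^{(t)}$. For every polynomial $F$ and $j\le i$,
\begin{equation}\label{eq:cesaro}
F(M)_{ij}=\binom{i-1}{j-1}\sum_{k=j}^i(-1)^{k-j}\binom{i-j}{k-j}F(1/k).
\end{equation}
This is the classical diagonalization of $M$. It is proved for positive powers in~\cite[Appendix A]{chowdhury}, and for constants it is the binomial theorem.

\begin{proof}[Proof of Theorem~\ref{thm:any}]
For $i=n$, \eqref{eq:cesaro} is a triangular system in the numbers $F(1/k)$ with nonzero diagonal. By interpolation there is a real polynomial $F$ with $F(0)=0$ and $F(M)_{nj}=\pi_j$ for all $j$.

For distinct $k,l\in\{1,2,3\}$ and a polynomial $f(z)$, put $U_{kl}(f)=I+f(M)\otimes e_ke_l^\top$. If $r$ is the third index, multiplying out gives
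\[
U_{kl}(f)U_{kl}(g)=U_{kl}(f+g),\qquad
U_{kr}(f)U_{rl}(g)U_{kr}(-f)U_{rl}(-g)=U_{kl}(fg).
\]
Call $U_{kl}(cz)$ a \emph{letter} with coefficient $c$. For $s\ge1$, the matrix $U_{kl}(cz^s)$ is a product of at most $4^s$ letters whose coefficients have modulus $|c|^{1/s}$. This follows by induction from the second identity, with $f=\operatorname{sgn}(c)|c|^{1/s}z$ and $g=|c|^{(s-1)/s}z^{s-1}$. Hence $U_{13}(F/N)$ is a product of a bounded number of letters whose coefficients tend to zero as $N\to\infty$.

A layer with $V^{(t)}=c_te_ke_l^\top$ and $|c_t|\le1$ has Jacobian $(1-\lambda_t)U_{kl}\big(\frac{\lambda_tc_t}{1-\lambda_t}z\big)$. Every tail of $\sum_t\lambda_t$ diverges. So, starting at any depth, finitely many layers realize any given letter up to a positive scalar. We take the $c_t$ of one sign, so that the intermediate products are letters with coefficients of no larger modulus.

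Now realize $U_{13}(F/N)$ for $N=1,2,\dots$ in turn, and put $h_N=\sum_{s\le N}1/s$. At every depth within stage $N+1$, the Jacobian is a positive multiple of
\[
(I+o(1))\big(I+h_NF(M)\otimes e_1e_3^\top\big).
\]
After division by $h_N\to\infty$, this tends to $F(M)\otimes e_1e_3^\top$, whose $(n,j)$ block has norm $\pi_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
In each case the values act as real or complex scalars, identifying $\R^2$ with $\mathbb C$ in (b). So $J_{ij}^{(T)}$ is multiplication by $F_T(M)_{ij}$, where $F_T(z)=\prod_{t\le T}(1-\lambda_t+\lambda_tzV^{(t)})$. If $F_T(1/k)/F_T(1/n)\to0$ for all $k<n$, then~\eqref{eq:cesaro} gives the binomial limit.

(a) By the strong law of large numbers, $T^{-1}\log|F_T(z)|\to\frac12\log\big((1-\lambda)^2-\lambda^2z^2\big)$ for each $z=1/k$. The limit is strictly decreasing in $z\in(0,1]$, so the ratios tend to zero.

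(b) By the mean-value property of harmonic functions, $\E\log|1-\lambda+\lambda zV^{(t)}|=\log(1-\lambda)$ for $0\le z\le1$. Thus $\log|F_T(1/2)/F_T(1)|$ is a centered random walk with bounded steps, and it is almost surely nonnegative infinitely often. At those depths
\[
Q_{22}^{(T)}=\frac{|F_T(1/2)|}{|F_T(1)-F_T(1/2)|+|F_T(1/2)|}\ge\frac13 .
\]

(c) For $k<n$ we have $0\le F_T(1/k)/F_T(1/n)\le\prod_{t\le T}\big(1-\lambda_t(1/k-1/n)\big)\to0$.
\end{proof}

\end{document}
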